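# One Curve, One Induction: A Short Proof of Weak-to-Strong Generalization from Partial Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

A student model shows weak-to-strong generalization (W2S) if it becomes more accurate than the teacher that labeled its data. Anonymous (2026) proved W2S for a two-layer ReLU student whose teacher knows a hard feature only partially: gradient descent fits every weak label, yet the test error vanishes. We give a short, self-contained proof of this theorem at full strength. One induction covers the whole training run and treats easy and hard features together, by comparing the memorized noise of each sample with a single deterministic curve. To show that the last iterate fits the flipped labels, we examine the step just before the hard-feature response peaks. The proof needs no training phases, no upper bound on feature growth, and no analysis of the training loss. It also recovers the accompanying hard-feature preservation theorem.

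## 1 Introduction

Models trained on the predictions of weaker models often surpass them (Burns et al., 2024). This is hardest to explain when training lasts long enough for the student to reproduce every one of the teacher's mistakes.

Anonymous (2026), which we call the *source paper*, analyzes such a case. The teacher is always right on samples with an easy feature. On samples with only a hard feature, it beats chance by a fixed but arbitrarily small amount. Theorem 3 of that paper states that the student fits all weak labels and still has test error at most $1/\mathrm{poly}(d)$.

The original proof, the only one we know of, has three stages. It first follows each feature through an early phase in which noise is negligible. It then controls noise memorization through pairwise comparisons of samples and an upper bound on the hard feature. Finally, it bounds the time-averaged loss and reaches the last iterate through a matrix descent inequality.

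We show that two inequalities, proved together by induction from time zero, are enough. The first bounds the response to each feature from below. The second bounds the total gradient weight accumulated by the samples from above.

**Main contributions.**

- **One induction for all features and times.** Up to a small error, correctly labeled samples memorize less noise than a reference curve and flipped samples memorize more. This gives both the acquisition and the preservation of every feature.
- **Noise control from a sign condition.** A feature response is a signed sum of accumulated gradient weights. Its nonnegativity bounds the flipped weights by the correct ones, so no upper bound on the response is needed.
- **Fitting without a descent inequality.** The weight of a flipped sample is at most a constant times the total weight at any earlier step. Averaging over that step shows that the sample is fitted.

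**Related work.** The model and the theorem come from the source paper, which builds on the easy/hard feature settings of Shin et al. (2025) and Oh et al. (2025). We also keep three of its ideas: samples memorize noise at nearly equal rates, a positive feature response makes flipped samples memorize more, and the step size is too small for the response to overshoot.

The signal-noise decomposition is due to Cao et al. (2022), and Kou et al. (2023) combined it with persistent ReLU activations. Controlling label noise through ratios of loss derivatives goes back to Chatterji & Long (2021) and Frei et al. (2022). Our reference curve is a one-sided variant of the virtual sequence comparison of Meng et al. (2024), where logistic recursions are tracked by solutions of equations of the form $x+be^x=ct+\text{const}$. Our bound on accumulated weights is analogous to the counting of clean and corrupt updates by George et al. (2023) for the hinge loss.

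These earlier results do not contain the theorem. Kou et al. and Meng et al. assume that $n/(\sigma_p^2d)$ is small for unit signals, whereas here it diverges. In their data-abundant regime, Oh et al. treat an early-stopped student. Our proof imports only Hoeffding's inequality and the standard Gaussian and chi-square tail bounds.

## 2 Problem Setup

**Notation.** Limits are taken as $d\to\infty$, and $c,C>0$ denote constants independent of $d$. Times are integers. We write $[n]=\{1,\dots,n\}$, $\phi(u)=\max\{0,u\}$, $\phi'(u)=\mathbb 1\{u>0\}$, and $g(u)=1/(1+e^u)$.

**Data and features.** Class $k\in\{\pm1\}$ has an easy feature $\mu_k$ and a hard feature $\nu_k$. These four vectors form an orthonormal set $\mathcal V\subset\mathbb R^d$, and $P_\perp$ projects onto the orthogonal complement of their span.

**Definition 1 (Data distribution).** Draw independently a uniform label $y\in\{\pm1\}$, a type $\tau\in\{\mathrm E,\mathrm O,\mathrm H\}$ with probabilities $p_E,p_O,p_H$, a strength $\alpha\sim P_\alpha$ on $[\alpha_{\min},\alpha_{\max}]\subset(0,1)$, and noise $\xi\sim\mathcal N(0,\sigma_p^2P_\perp)$. The input $X$ consists of the following three patches in random order:

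$$(\mu_y,\mu_y,\xi)\ \text{ if }\tau=\mathrm E,\qquad(\mu_y,\alpha\nu_y,\xi)\ \text{ if }\tau=\mathrm O,\qquad(\alpha\nu_y,\alpha\nu_y,\xi)\ \text{ if }\tau=\mathrm H.$$

The three types are called *easy-only*, *overlap*, and *hard-only*.

**Definition 2 (Weak labels).** Each sample receives an independent perturbation $\epsilon$ with a continuous symmetric law on $[-B,B]$. Its weak label is $\tilde y=y\,\mathrm{sign}(M+\epsilon)$, where $M$ equals $2b_e$, $b_e+\alpha b_h$, or $2\alpha b_h$ for types E, O, and H, respectively. We assume $b_e>B$ and $b_h>0$, so only hard-only labels can be flipped.

**Student model.** The student has weights $w_{k,j}\in\mathbb R^d$ for $k\in\{\pm1\}$ and $j\in[m]$. At time $t$, its outputs on a patch $x$ and on an input $X=(x^{(1)},x^{(2)},x^{(3)})$ are

$$f_t(x)=\frac1m\sum_{k,j}k\,\phi(\langle w^{(t)}_{k,j},x\rangle),\qquad F_t(X)=\sum_{p=1}^3f_t(x^{(p)}).$$

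**Training and evaluation.** The weights start as independent $\mathcal N(0,\sigma_0^2I_d)$ vectors. Given $n$ independent samples, we run $T$ steps of gradient descent with step size $\eta$ on $\frac1n\sum_i\log(1+e^{-\tilde y_iF(X_i)})$. Test error is measured against the true label of a fresh sample.

## 3 Main Results

**Parameter conditions.** We assume the following throughout.

- **(A1) Data.** The quantities $p_E,p_H>0$, $p_O\ge0$, $\alpha_{\min}$, and $\alpha_{\max}$ are constants.
- **(A2) Teacher.** The responses $b_e,b_h$ are constants. For constants $\kappa,c_{\rm flip}>0$, the density of $\epsilon$ is at least $\kappa$ on $[-2\alpha_{\max}b_h,2\alpha_{\max}b_h]$, and $\Pr(\epsilon<-2\alpha_{\max}b_h)\ge c_{\rm flip}$.
- **(A3) Sample size.** $n=\Omega(\log d)$ and $n=o(\sigma_0\sigma_pd/(\log d)^2)$.
- **(A4) Width and step size.** $m=\omega(\log d)$ and $0<\eta\le m/2$.
- **(A5) Initialization.** $\sigma_0(1+\sigma_p\sqrt d)\log d=o(1)$.
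- **(A6) Signal-to-noise ratio.** $n/(\sigma_p^2d)\to\infty$.
- **(A7) Training time.** $T_0\le T\le\mathrm{poly}(d)/\eta$, where $T_0:=mn/(\eta\sigma_p^2)$.

Assumption 1 of the source paper implies these conditions. It also requires an upper bound on the density in (A2) and polylogarithmic rates in (A5) and (A6), which we do not use.

**Feature updates.** Let $z_i=y_i\tilde y_i$, and call sample $i$ *correct* if $z_i=1$ and *flipped* otherwise. Its margin, gradient weight, and accumulated weight are

$$u_i^{(t)}=\tilde y_iF_t(X_i),\qquad g_i^{(t)}=g(u_i^{(t)}),\qquad S_i^{(t)}=\sum_{s<t}g_i^{(s)}.$$

For $v\in\mathcal V$, let $\beta_{iv}\in\{0,1,2,\alpha_i,2\alpha_i\}$ be the total coefficient of $v$ in the signal patches of sample $i$. Then $2\alpha_{\min}\le\sum_v\beta_{iv}\le2$. Features and noise are learned at the respective rates

$$h=\frac\eta m\le\frac12,\qquad\gamma=\frac{h\sigma_p^2d}{2n}.$$

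In this notation, a gradient step is

$$w_{k,j}^{(t+1)}=w_{k,j}^{(t)}+\frac{kh}{n}\sum_i\tilde y_ig_i^{(t)}\Big[\sum_v\beta_{iv}\,\phi'(\langle w_{k,j}^{(t)},v\rangle)\,v+\phi'(\langle w_{k,j}^{(t)},\xi_i\rangle)\,\xi_i\Big].\tag{1}$$

### 3.1 Feature Learning and Preservation

Let $\mathcal P_v$ be the set of samples whose only feature is $v$. The *advantage* of $v$ is

$$\theta_v=\frac1n\sum_{i\in\mathcal P_v}z_i\beta_{iv}\le2.$$

With high probability, all four advantages exceed a positive constant. This is why one argument can handle both easy and hard features.

The source paper measures the hard feature against its *saturation point* $\widehat b_k$, the root of the strictly decreasing function

$$H_k(b)=\sum_{i\in\mathcal P_{\nu_k}}z_i\alpha_i\,g(2z_i\alpha_ib).$$

We use $\widehat b_k$ only to restate our bound in that paper's terms.

**Theorem 1 (Feature preservation).** *With probability at least $1-1/\mathrm{poly}(d)$, for each class $k$, each $v\in\{\mu_k,\nu_k\}$, and all $t\in[0,T]$,*

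$$\frac1m\sum_j\langle w_{k,j}^{(t)}-w_{k,j}^{(0)},v\rangle\ \ge\ \frac{\theta_v}{32}\min\{1,\eta t/m\}.$$

*For $v=\nu_k$, the right side is at least $c\,\widehat b_k(1-e^{-\eta t/m})$.*

This contains Theorem 2 of the source paper. To see the idea, suppose that no feature were learned. Every margin would then approximately solve $\dot r=\gamma g(r)$, whose solution is the *reference curve*

$$r_t+e^{r_t}=1+\gamma t.\tag{2}$$

Nonnegative feature responses keep the memorized noise of correct samples below this curve and that of flipped samples above it, up to a small error. Whenever the response to $v$ is small, its update is therefore at least a constant times $h\theta_vg(r_t)$, which is positive.

### 3.2 Fitting and Generalization

**Theorem 2 (Weak-to-strong generalization).** *With probability at least $1-1/\mathrm{poly}(d)$, for every $t\in[T_0,T]$,*

$$\tilde y_iF_t(X_i)>0\quad\text{for all }i\in[n],\qquad\Pr_{(X,y)}\big(yF_t(X)\le0\big)\le4m\,e^{-(\log d)^2/2}=d^{-\omega(1)}.$$

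Taking $t=T$ gives Theorem 3 of the source paper. The teacher's error is at least $p_Hc_{\rm flip}$, so the student surpasses it.

The learned features classify fresh samples and correct training samples. A flipped sample, once fitted, can lose substantial margin only if its hard-feature response rises. But the response rises only at steps where the correct samples outweigh the flipped ones. Lemma B4 applies this observation to a single step.

### 3.3 Comparison with the Original Proof

The original route to the generalization theorem uses twelve lemmas, and ours uses four. The savings come from the last three rows of the table.

| Task | Source paper | This paper |
|---|---|---|
| Concentration and reduction to scalars | Lemmas C4, C5, C13 | The same approach (Lemmas B1, B2) |
| Learning and keeping features | A noise-free phase, two growth estimates, pairwise ordering, and a barrier (C6–C8, C11, C14, C15) | One telescoping sum and one update inequality (Lemma B3, Steps 1–2) |
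| Bounding memorized noise | An upper bound on the hard feature, then a noise recursion (C16) | Nonnegativity of the feature responses (Lemma B3, Step 3) |
| Fitting at the last iterate | An averaged loss bound and a matrix descent inequality (C17, C18) | The step before the peak (Lemma B4) |

## 4 Conclusion

In this model, W2S follows from a lower bound on the feature responses and an upper bound on the accumulated gradient weight. The two bounds maintain each other throughout training. The first gives a positive margin on fresh samples. The second makes memorized noise harmless at test time and forces the flipped labels to be fitted.

## AI Use Statement

This paper, including its proofs, was written by an AI system.

## A Limitations

We inherit the orthogonal features, the fixed second layer, and the stylized teacher of the source paper. That paper also describes early convergence to the saturation point (its Theorem 1) and treats the case $b_h=0$ (its Corollary 1). We neither use nor reprove those two statements. Our constants are not optimized.

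## B Full Proof

### B.1 Bounds Used Throughout the Proof

Define two constants $\theta,\delta$ and a logarithmic factor $L$ by

$$\theta=\tfrac12\min\{p_E,\ 4\kappa p_H\alpha_{\min}^2b_h\},\qquad\delta=\frac{\alpha_{\min}\theta}{250},\qquad L=1+\log(1+\gamma T).$$

By (A6), $\gamma=o(h)$. By (A7), $L=O(\log d)$, and for large $d$,

$$ht\ge\gamma t\ge d/2\qquad\text{for all }t\ge T_0.\tag{3}$$

In particular, $m\le\eta T\le\mathrm{poly}(d)$. By (A3)–(A6), we may take $d$ so large that

$$\gamma\le\min\{h,\delta/2\},\qquad\sigma_0(1+\sigma_p\sqrt d)\log d\le\frac\delta{16},\qquad8nL\log d\le\alpha_{\min}\delta\,\sigma_0\sigma_pd.\tag{4}$$

The last two inequalities give $nL\le\sqrt d$.

The function $g$ is decreasing and $\frac14$-Lipschitz. Since $|(\log g)'|\le1$, it also satisfies

$$g(u')\le e^{|u-u'|}g(u).\tag{5}$$

### B.2 A Good Event

For a feature $v$ of class $k$, let $\pi_v$ be the fraction of $j\in[m]$ with $\langle w^{(0)}_{k,j},v\rangle>0$. Let $A_{C,k}$ and $A_{F,k}$ be the sums of $\alpha_i$ over the correct and the flipped samples in $\mathcal P_{\nu_k}$.

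**Lemma B1 (Good event).** *With probability at least $1-Ce^{-cn}-d^{-\omega(1)}\ge1-1/\mathrm{poly}(d)$, the following hold for all indices.*

- **(G1)** $\theta_v\ge\theta$ and $A_{F,k}\ge\alpha_{\min}p_Hc_{\rm flip}\,n/4$.
- **(G2)** $\big|\|\xi_i\|^2/(\sigma_p^2d)-1\big|\le\delta$ and $\|w^{(0)}_{k,j}\|\le2\sigma_0\sqrt d$.
- **(G3)** $|\langle w^{(0)}_{k,j},x\rangle|\le\sigma_0\|x\|\log d$ for $x\in\mathcal V\cup\{\xi_1,\dots,\xi_n\}$, and $|\langle\xi_\ell,\xi_i\rangle|\le\sigma_p\|\xi_i\|\log d$ for $\ell\ne i$.
- **(G4)** $\pi_v\ge1/3$. For each $i$, at least $(\frac12-\delta)m$ of the numbers $\langle w^{(0)}_{\tilde y_i,j},\xi_i\rangle$ exceed $\delta\sigma_0\|\xi_i\|$, and at least $(\frac12-\delta)m$ lie below $-\delta\sigma_0\|\xi_i\|$.

*Proof.* Each $\theta_v$ is an average of $n$ independent variables in $[-2,2]$. For an easy feature, its mean is $p_E$. For a hard-only sample, the symmetry of $\epsilon$ gives

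$$\mathbb E[z\mid\alpha]=\Pr(|\epsilon|\le2\alpha b_h)\ge4\kappa\alpha b_h,$$

so $\mathbb E\theta_{\nu_k}\ge4\kappa p_H\alpha_{\min}^2b_h$. Also $\mathbb EA_{F,k}\ge\alpha_{\min}p_Hc_{\rm flip}n/2$. By Hoeffding's inequality, (G1) fails with probability at most $Ce^{-cn}$.

The normalized squared norms in (G2) are chi-square with $d-4$ and $d$ degrees of freedom, so each bound fails with probability at most $2e^{-cd}$. Conditionally on its second argument, each inner product in (G3) is a centered Gaussian, and the bound is $\log d$ standard deviations. It fails with probability at most $2e^{-(\log d)^2/2}$.

A standard Gaussian exceeds $\delta$ with probability at least $(1-\delta)/2$. Conditionally on the data, Hoeffding's inequality thus shows that each count in (G4) fails with probability at most $e^{-cm}=d^{-\omega(1)}$. A union bound over the polynomially many conditions in (G2)–(G4) finishes the proof. ∎

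We work on this event from now on.

### B.3 Signal-Noise Decomposition

Define the feature responses $q_v$, noise coefficients $\rho_{k,j,i}$, and memorized noise $c_i$ by

$$q_v^{(t)}=\frac{h\pi_v}{n}\sum_iz_i\beta_{iv}S_i^{(t)},\tag{6}$$

$$\rho_{k,j,i}^{(t)}=\frac{h\|\xi_i\|^2}{n}\sum_{s<t}g_i^{(s)}\phi'(\langle w^{(s)}_{k,j},\xi_i\rangle),\qquad c_i^{(t)}=\frac1m\sum_j\rho^{(t)}_{\tilde y_i,j,i}.$$

Each $c_i^{(t)}$ is nondecreasing in $t$. So is $q_v^{(t)}$ when $v$ is easy, because no flipped sample contains an easy feature.

The two inequalities to be proved by induction are

$$q_v^{(t)}\ge\frac{\theta_v}{32}\min\{1,ht\}\quad\text{for all }v\in\mathcal V,\tag{I1}$$

$$\gamma\sum_iS_i^{(t)}\le\frac{4nL}{\alpha_{\min}}.\tag{I2}$$

By (4), inequality (I2) implies

$$\frac hn\sum_iS_i^{(t)}\le\frac{8nL}{\alpha_{\min}\sigma_p^2d}\le\frac{\delta\sigma_0}{\sigma_p\log d}.\tag{7}$$

As long as (I1) and (I2) hold, the scalars $q_v$ and $c_i$ describe the network.

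**Lemma B2 (Scalar description).** *Suppose (I1) and (I2) hold at times $0,\dots,t$. Then every feature $v$ of class $k$ satisfies*

$$q_v^{(t)}=\frac1m\sum_j\langle w_{k,j}^{(t)}-w_{k,j}^{(0)},v\rangle,\qquad|kf_t(v)-q_v^{(t)}|\le\frac\delta4,\tag{8}$$

*and every sample $i$ satisfies*

$$\Big|u_i^{(t)}-z_i\sum_v\beta_{iv}q_v^{(t)}-c_i^{(t)}\Big|\le\delta,\tag{9}$$

$$e^{-4\delta}\gamma g_i^{(t)}\le c_i^{(t+1)}-c_i^{(t)}\le e^{4\delta}\gamma g_i^{(t)}.\tag{10}$$

*Proof.* **Features.** By (1), a neuron's projection on $v$ is frozen once it is nonpositive. A positive projection changes at step $s$ by $\pm(q_v^{(s+1)}-q_v^{(s)})/\pi_v$, with the plus sign for neurons of class $k$.

Since $q_v^{(s)}\ge0$ for all $s\le t$, an initially active neuron of class $k$ stays active and gains exactly $q_v^{(t)}/\pi_v$. This gives the identity in (8). For the same reason, the activation of a neuron of class $-k$ never exceeds its initial value. By (G3), $kf_t(v)-q_v^{(t)}$ is therefore a difference of two numbers in $[0,\sigma_0\log d]$, and (4) completes the proof of (8).

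**Noise outputs.** For $s\le t$, summing (1) gives

$$\langle w_{k,j}^{(s)},\xi_i\rangle=\langle w_{k,j}^{(0)},\xi_i\rangle+k\tilde y_i\rho_{k,j,i}^{(s)}+E^{(s)}_{k,j,i},\tag{11}$$

where the contribution of the other samples satisfies, by (G3) and (7),

$$|E^{(s)}_{k,j,i}|\le\frac hn\sum_{\ell\ne i}S_\ell^{(s)}|\langle\xi_\ell,\xi_i\rangle|\le\delta\sigma_0\|\xi_i\|.$$

By (G2), (G3), and (4), the first and last terms of (11) have total size at most $4\sigma_0\sigma_p\sqrt d\log d\le\delta/4$. Without them, $\tilde y_if_t(\xi_i)$ would equal $c_i^{(t)}$, because $\rho\ge0$. As $\phi$ is 1-Lipschitz, we get $|\tilde y_if_t(\xi_i)-c_i^{(t)}|\le\delta/2$. Now (9) follows from (8) and $F_t(X_i)=\sum_v\beta_{iv}f_t(v)+f_t(\xi_i)$.

**Noise rates.** Take $k=\tilde y_i$ in (11). A projection that starts above $\delta\sigma_0\|\xi_i\|$ stays positive through time $t$. One that starts below $-\delta\sigma_0\|\xi_i\|$ keeps $\rho=0$ and stays negative, by induction on $s$. By (G4), the active fraction at time $t$ is thus within $\delta$ of $\frac12$.

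Together with (G2), this places $(c_i^{(t+1)}-c_i^{(t)})/(\gamma g_i^{(t)})$ between $(1-\delta)(1-2\delta)$ and $(1+\delta)(1+2\delta)$. Since $\delta\le1/8$, (10) follows. ∎

### B.4 Noise Memorization and Feature Preservation

**Lemma B3 (The induction).** *Inequalities (I1) and (I2) hold for all $t\in[0,T]$.*

*Proof.* Both hold at time $0$. Suppose they hold at times $0,\dots,t$, where $t<T$. Then (9) and (10) hold at those times.

**Step 1: Comparison with the reference curve.** Let $\Psi(x)=x+e^x$, so that $\Psi'=1/g$. By (2), $\Psi(r_s)=1+\gamma s$, and hence $0\le r_s\le\log(1+\gamma s)$.

For $s\le t$, the mean value theorem gives $\bar c\in[c_i^{(s)},c_i^{(s+1)}]$ with

$$\Psi(c_i^{(s+1)})-\Psi(c_i^{(s)})=\frac{c_i^{(s+1)}-c_i^{(s)}}{g(\bar c)}.$$

The interval has length at most $2\gamma\le\delta$. Since all feature responses are nonnegative, (9) gives $z_i(u_i^{(s)}-\bar c)\ge-2\delta$. By (5), (10), and the monotonicity of $g$, the displayed increment is at most $e^{6\delta}\gamma$ for a correct sample and at least $e^{-6\delta}\gamma$ for a flipped one.

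Summing from $\Psi(0)=1$ gives $z_i[\log\Psi(c_i^{(s)})-\log\Psi(r_s)]\le6\delta$ for $s\le t+1$. On $[0,\infty)$ we have $(\log\Psi)'(x)=(1+e^x)/(x+e^x)\ge\frac12$. Therefore

$$z_i\,(c_i^{(s)}-r_s)\le12\delta\qquad\text{for all }i\text{ and all }s\le t+1.\tag{12}$$

**Step 2: Proof of (I1) at time $t+1$.** Fix $v$ and write $q_v^{(t)}=p+D$, where $p=\frac{\theta_v}{32}\min\{1,ht\}$ and $D\ge0$. For $i\in\mathcal P_v$, (9) and (12) give

$$z_i(u_i^{(t)}-r_t)\le2q_v^{(t)}+13\delta\le\frac{\theta_v}{8}+2D,$$

because $2p$ and $13\delta$ are both at most $\theta_v/16$. The map $x\mapsto z_ig(r_t+z_ix)$ is decreasing and $\frac14$-Lipschitz, and it equals $z_ig_i^{(t)}$ at $x=z_i(u_i^{(t)}-r_t)$. Hence

$$z_ig_i^{(t)}\ \ge\ z_i\,g\Big(r_t+\frac{z_i\theta_v}{8}\Big)-\frac D2\ \ge\ z_ig(r_t)-\frac{\theta_v}{4}g(r_t)-\frac D2.$$

The last inequality uses (5) and $e^x-1\le2x$ on $[0,1]$.

Multiply by $\beta_{iv}/n\le2/n$ and sum over $\mathcal P_v$. Any other sample containing $v$ is an overlap sample, so it is correct and contributes a positive term. Thus

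$$\frac1n\sum_iz_i\beta_{iv}g_i^{(t)}\ge\frac{\theta_v}{2}g(r_t)-D.$$

Since $\pi_v\ge\frac13$ and $h\pi_v\le1$, (6) gives

$$q_v^{(t+1)}\ge p+D+h\pi_v\Big(\frac{\theta_v}{2}g(r_t)-D\Big)\ge p+\frac{h\theta_v}{6}g(r_t).$$

If $ht\ge1$, then $p=\theta_v/32$ and (I1) follows. Otherwise $e^{r_t}\le1+\gamma t\le2$, so $g(r_t)\ge\frac13$ and

$$q_v^{(t+1)}\ge\frac{\theta_vht}{32}+\frac{\theta_vh}{18}\ge\frac{\theta_vh(t+1)}{32}.$$

**Step 3: Proof of (I2) at time $t+1$.** For a correct sample, (10) and (12) give

$$\gamma S_i^{(t+1)}\le e^{4\delta}c_i^{(t+1)}\le2(r_{t+1}+12\delta)\le2L.$$

By Step 2 and (6), $\sum_iz_i\beta_{iv}S_i^{(t+1)}\ge0$ for every $v$. Summing over $v$ and using $2\alpha_{\min}\le\sum_v\beta_{iv}\le2$ yields

$$\alpha_{\min}\sum_{i\text{ flipped}}S_i^{(t+1)}\le\sum_{i\text{ correct}}S_i^{(t+1)}.$$

Hence $\gamma\sum_iS_i^{(t+1)}\le(1+1/\alpha_{\min})\,2nL\le4nL/\alpha_{\min}$. ∎

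**Proof of Theorem 1.** The first claim is (I1) combined with (8).

For the second, let $R=A_{C,k}/A_{F,k}$. We have $R>1$, since $n\theta_{\nu_k}=2(A_{C,k}-A_{F,k})$ is positive. In particular $H_k(0)>0$. At $b=\log R/(2\alpha_{\min})$, every $e^{2\alpha_ib}$ is at least $R$, so $H_k(b)\le(A_{C,k}-RA_{F,k})/(1+R)=0$. By (G1),

$$0<\widehat b_k\le\frac{R-1}{2\alpha_{\min}}=\frac{n\theta_{\nu_k}}{4\alpha_{\min}A_{F,k}}\le\frac{\theta_{\nu_k}}{\alpha_{\min}^2p_Hc_{\rm flip}}.$$

The claim follows from $\min\{1,x\}\ge1-e^{-x}$. ∎

### B.5 Fitting the Flipped Labels

**Lemma B4 (The step before the peak).** *For every flipped sample $\ell$ and all $0\le t_0\le t\le T$,*

$$g_\ell^{(t)}\le\frac{e^6}{\alpha_{\min}}\sum_ig_i^{(t_0)}.$$

*Proof.* Let $v$ be the hard feature of sample $\ell$, and write $q_s=q_v^{(s)}$. By (6), $|q_{s+1}-q_s|\le2h\le1$.

Let $i$ be any sample containing $v$, and let $s\le s'\le T$. Memorized noise and easy-feature responses never decrease, and only correct samples contain an easy feature. So (9) gives $u_i^{(s')}-u_i^{(s)}\ge z_i\beta_{iv}(q_{s'}-q_s)-2\delta$. By (5) and the monotonicity of $g$,

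$$z_i(q_{s'}-q_s)\ge-1\quad\Longrightarrow\quad g_i^{(s')}\le e^3g_i^{(s)}.\tag{13}$$

If the maximum of $q$ over $[t_0,t]$ is attained at $t_0$, then (13) gives $g_\ell^{(t)}\le e^3g_\ell^{(t_0)}$, and we are done. Otherwise it is attained at a time $s+1$ with $t_0\le s<t$, and then

$$q_s\ge q_t-1,\qquad q_{s+1}\ge q_s,\qquad q_s\ge q_{t_0}-1.$$

By (6), the middle inequality says that $\sum_iz_i\beta_{iv}g_i^{(s)}\ge0$. The outer two allow us to apply (13). Let $\mathcal C$ be the set of correct samples containing $v$. Using the three inequalities in order, we obtain

$$g_\ell^{(t)}\ \le\ e^3g_\ell^{(s)}\ \le\ \frac{e^3}{\alpha_{\min}}\sum_{i\in\mathcal C}g_i^{(s)}\ \le\ \frac{e^6}{\alpha_{\min}}\sum_{i\in\mathcal C}g_i^{(t_0)}.\qquad∎$$

### B.6 Weak-to-Strong Generalization

**Proof of Theorem 2.** Fix $t\in[T_0,T]$. By (3), (G1), and (I1), all four responses $q_v^{(t)}$ are at least $\theta/32$.

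**Correct samples.** By (9) and $c_i^{(t)}\ge0$, we have $u_i^{(t)}\ge\alpha_{\min}\theta/16-\delta>0$.

**Flipped samples.** Average Lemma B4 over $t_0\in\{0,\dots,t-1\}$. By (I2), (3), and $nL\le\sqrt d$,

$$g_\ell^{(t)}\le\frac{e^6}{\alpha_{\min}t}\sum_iS_i^{(t)}\le\frac{4e^6nL}{\alpha_{\min}^2\gamma t}\le\frac{8e^6}{\alpha_{\min}^2\sqrt d}<\frac12$$

for large $d$. Since $g(0)=\frac12$, this means that $u_\ell^{(t)}>0$.

**Fresh samples.** By (1), (G2), and (7),

$$\|P_\perp w_{k,j}^{(t)}\|\le\|w_{k,j}^{(0)}\|+\frac hn\sum_iS_i^{(t)}\|\xi_i\|\le3\sigma_0\sqrt d.$$

For the noise patch $\xi$ of a fresh sample, each $\langle w_{k,j}^{(t)},\xi\rangle$ is therefore a centered Gaussian with standard deviation at most $3\sigma_0\sigma_p\sqrt d$. Except with probability at most $4me^{-(\log d)^2/2}$, all $2m$ of them have absolute value at most $3\sigma_0\sigma_p\sqrt d\log d\le\delta/4$, and then $|f_t(\xi)|\le\delta/2$.

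By (8), the signal patches contribute at least $\alpha_{\min}\theta/16-\delta/2$ to $yF_t(X)$. Outside the exceptional event, we conclude that

$$yF_t(X)\ge\frac{\alpha_{\min}\theta}{16}-\delta>0.$$

Finally, $4me^{-(\log d)^2/2}=d^{-\omega(1)}$ because $m\le\mathrm{poly}(d)$. ∎
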